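\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\sg}{\mathsf{g}}

\title{Admissibility versus stability for a controlled nonlinear kinetic Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the kinetic flocking equation with density dependent noise on $\R^d$, driven by a force $u(t)\alpha(x)$, we ask whether controls that are small in $L^2(0,\infty)$ keep the state close to the Maxwellian for all times. The communication kernel is a bounded radial probability density with finite second moment, $\alpha\in L^2\cap L^\infty$, and distances are measured in a Gaussian weighted $L^2$ norm. For the linearized equation, the answer is positive exactly if $\hat\alpha$ satisfies a Carleson condition on balls and thin shells. For $d\ge2$, the same condition is necessary and sufficient for the nonlinear equation. It holds for all such $\alpha$ in $L^p$ if and only if $p\le\frac{2d}{d+2}$, and for all curl-free ones if and only if $p\le\frac{6d+2}{3d+5}$. For $d=1$, linearization can give the wrong answer. Integrable profiles are stable, but there is a profile which satisfies the Carleson condition and for which arbitrarily small controls produce arbitrarily large states.
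\end{abstract}

{\bf Keywords:} kinetic Fokker-Planck equation, infinite-time admissibility, input-to-state stability, minimum energy control\\

{\bf MSC codes:} 35Q84, 93C20, 93D25, 42B10

\section{Introduction}\label{sec:intro}

This paper concerns the controlled kinetic flocking equation
\begin{equation}\label{eq:f}
\partial_tf+v\cdot\nabla_xf+\Big(U*\!\int vf\dd v\Big)\cdot\nabla_vf
=\Big(U*\!\int f\dd v\Big)\nabla_v\cdot(\nabla_vf+vf)+u\,\alpha\cdot\nabla_vf
\end{equation}
for $f=f(t,x,v)$, $(x,v)\in\R^d\times\R^d$, with a scalar control $u(t)$ and a fixed profile $\alpha(x)$. The following hypothesis is in force everywhere.

\begin{assumption}\label{ass}
The kernel $U\ge0$ is radial and bounded, $\int U\dd x=1$ and $\int|x|^2U\dd x<\infty$. The profile $\alpha$ belongs to $(L^2\cap L^\infty)(\R^d;\R^d)$.
\end{assumption}

The uncontrolled model is due to Duan, Fornasier and Toscani \cite{DFT10}, and the Maxwellian $\mu(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$ is an equilibrium of it. Breiten and Kunisch \cite{BK25} added the control. Using admissible control operators, they constructed solutions $f=\mu(1+y)$ with $y(t)\in Y=L^2(\mu\dd x\dd v)$ on an interval $[0,T]$, provided that $y(0)$ and $\|u\|_{L^2(0,T)}$ lie below a threshold which depends on $T$.

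We ask whether this dependence is genuine: \emph{given enough time, can a control of very small energy $\int u^2\dd t$ move the flock far from equilibrium?} Alignment conserves momentum, so the momentum supplied by the control is not removed by friction. It is carried away by shear and sound waves, and a slow control can try to resonate with them.

\begin{definition}\label{def:stable}
The profile $\alpha$ is \emph{stable} if for every $\eta>0$ there is $\delta>0$ such that, whenever $\|y(0)\|_Y+\|u\|_{L^2(0,\infty)}\le\delta$, there is a global solution with $\sup_{t\ge0}\|y(t)\|_Y\le\eta$.
\end{definition}

For $u=0$, global solutions near $\mu$ were obtained in \cite{DFT10} for $d\ge3$ and data in Sobolev spaces of high order. See \cite{Cho16} for local alignment and \cite{Shv25} for large data on the torus. Time-dependent forces in $\R^3$ are treated in \cite{DN26} for the Boltzmann equation and in \cite{DLNZ26} for the linear kinetic Fokker-Planck equation. These works give sufficient smallness conditions in homogeneous Besov spaces. In \cite{DLNZ26}, the force need not decay in time, but the resulting bound does not control the norm of $Y$. In systems theory, local input-to-state stability is deduced from the linearization in \cite{DM13} and, for unbounded bilinear terms, in \cite{HJST23}. Both use exponential stability of the semigroup, and \cite{Wak21} considers polynomial stability. Neither is available here, since the spectrum of the linearized operator reaches the origin. Carleson criteria for the admissibility of control operators go back to \cite{HR83}, see also \cite{TW09}.

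Our answer is expressed through the components $\hat\alpha_\parallel(\xi)$ and $\hat\alpha_\perp(\xi)$ of the Fourier transform of $\alpha$ parallel and orthogonal to $\xi$. For $T\ge1$ let
\begin{equation}\label{eq:gamma}
\gamma_T(\alpha)^2=\sup_{\substack{1/T\le h\le1\\ 0\le r\le\sqrt h}}\ \frac1h\bigg(\int_{|\xi|^2\le h}|\hat\alpha_\perp|^2\dd\xi+\int_{r\le|\xi|\le r+h}|\hat\alpha_\parallel|^2\dd\xi\bigg),
\qquad \gamma_\infty=\sup_{T\ge1}\gamma_T .
\end{equation}
We prove three results.
\begin{itemize}
\item In every dimension, the control operator of the linearized equation is infinite-time admissible if and only if $\gamma_\infty(\alpha)<\infty$ (Theorem \ref{thm:lin}).
\item For $d\ge2$, the profile is stable if and only if $\gamma_\infty(\alpha)<\infty$ (Theorem \ref{thm:equiv}). For fixed $\alpha\ne0$, the least energy needed to reach a small distance $\eta$ from equilibrium at time $T\ge1$ is comparable to $\eta^2/(1+\gamma_T^2)$ (Theorem \ref{thm:energy}). Corollary \ref{cor:Lp} gives the sharp Lebesgue exponents.
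\item For $d=1$, every integrable profile is stable (Theorem \ref{thm:L1}), but $\gamma_\infty(\alpha)<\infty$ does not imply stability (Theorem \ref{thm:counter}).
\end{itemize}
No regularity of the initial state is needed. The failure for $d=1$ is a Doppler effect. In the linear equation a wave keeps its frequency, and the Carleson condition limits the amplification available at each frequency. In the nonlinear equation, a long wave stretches a short one and moves it through many frequency bands, in each of which it can be amplified again.

Several tools are borrowed. The modified energy of Section \ref{sec:lin} is of the kind used in \cite{DFT10,DMS15}. Section \ref{sec:1d} uses the decomposition around a local Maxwellian \cite{LYY04}, relative entropy \cite{Daf79,KMT15}, a local smoothing multiplier as in \cite{Kat83}, and the Burgers approximation of weakly nonlinear waves \cite{DiM85}. Adding ever faster oscillations, with phases transported by the earlier ones, is a device from convex integration \cite{BDIS15}.

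Section \ref{sec:lin} treats the linearization and Section \ref{sec:nonlin} the nonlinear estimates. The minimum energy problem and the stability criterion for $d\ge2$ are the subject of Section \ref{sec:energy}, and the case $d=1$ that of Section \ref{sec:1d}. Three longer proofs are placed in the appendix.

\paragraph{The equation for the perturbation.}
Put $\rho_y=\int y\mu\dd v$, $m_y=\int vy\mu\dd v$ and $\nabla_v^*G=v\cdot G-\nabla_v\cdot G$. By \cite[Section 1]{BK25}, the substitution $f=\mu(1+y)$ turns \eqref{eq:f} into
\begin{equation}\label{eq:y}
\dot y=Ly+\nabla_v^*G(y,y)+uNy+Bu,\qquad y(0)=y_0,
\end{equation}
where
\begin{align*}
Ly&=-\nabla_v^*\nabla_vy-v\cdot\nabla_xy+(U*m_y)\cdot v, & Ny&=-\nabla_v^*(\alpha y),\\
G(y,z)&=(U*m_y)\,z-(U*\rho_y)\nabla_vz, & B&=-\alpha\cdot v .
\end{align*}

\paragraph{Notation.}
We write $L^2_\mu$, $H^1_\mu$ for the Gaussian spaces in $v$, and set $Y=L^2(\R^d;L^2_\mu)$, $V_v=L^2(\R^d;H^1_\mu)$. A \emph{solution} on $[0,T]$ is an element of
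\[
\mathcal X_T=C([0,T];Y)\cap L^2(0,T;V_v)
\]
which satisfies the equation in the sense of distributions. We abbreviate $L^p(0,T;Z)$ by $L^pZ$. The norm of $L^p(\R^d)$ is $\|\cdot\|_p$, and
\[
\|\alpha\|_\cap=\|\alpha\|_2+\|\alpha\|_\infty,\qquad \kappa_T=\gamma_T(\alpha)+\|\alpha\|_\cap\quad(1\le T\le\infty).
\]
Constants $c,C>0$ depend only on $d$ and $U$ unless we say otherwise.

Let $Py=\rho_y+m_y\cdot v$ and $Q=1-P$. The Hermite expansion shows that $\|vy\|_Y\le C\|y\|_{V_v}$, that $\|Qy\|_Y\le\|\nabla_vQy\|_Y$, and that the splitting $\nabla_vy=m_y+\nabla_vQy$ is orthogonal. With $\overline G=\int G\mu\dd v$ we thus have
\begin{equation}\label{eq:div}
\langle\nabla_v^*G,\psi\rangle=\int\overline G\cdot m_\psi\dd x+\langle G,\nabla_vQ\psi\rangle_Y .
\end{equation}
The Fourier transform is unitary. We denote by $\Pi$ and $\Lambda$ the multipliers in $x$ with symbols $1_{\{|\xi|\le1\}}$ and $\min(1,|\xi|)$. By Assumption \ref{ass}, $\nu(\xi)=\int U(x)(1-\cos\xi\cdot x)\dd x$ is comparable to $\min(1,|\xi|^2)$. Hence
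\begin{equation}\label{eq:nu}
\iint U(x-x')|n(x)-n(x')|^2\dd x\dd x'=2\int\nu|\hat n|^2\dd\xi\asymp\|\Lambda n\|_2^2 .
\end{equation}

\section{The linear equation}\label{sec:lin}

For $z_0\in Y$ and $g\in L^2V_v'$, the problem
\begin{equation}\label{eq:lin}
\dot z=Lz+g,\qquad z(0)=z_0,
\end{equation}
has a solution in $\mathcal X_T$, given by Duhamel's formula \cite[Corollary 3, Proposition 4]{BK25}. It is unique by the next lemma, so our notion of solution agrees with that of \cite{BK25}. To obtain bounds independent of $T$, we use
\begin{align*}
[z]^2&=\|\nabla_vQz\|_Y^2+\|\Lambda Pz\|_Y^2, & [g]_*&=\sup\{\langle g,\psi\rangle:\psi\in V_v,\ [\psi]\le1\},\\
\|z\|_E&=\|z\|_{L^\infty Y}+\|[z]\|_{L^2(0,T)}, & \|g\|_{E'}&=\sup\Big\{\int_0^T|\langle g,\psi\rangle|\dd t:\psi\in\mathcal X_T,\ \|\psi\|_E\le1\Big\}.
\end{align*}
Note that $\|g\|_{E'}\le\|[g]_*\|_{L^2(0,T)}$. With $\mathcal K=\nabla_x(1-\Delta_x)^{-1}$ and $\theta>0$, let
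\[
\mathcal Mz=z+\theta(v\cdot\mathcal K\rho_z-\mathcal K\cdot m_z),\qquad
\mathcal E(z)=\tfrac12\langle z,\mathcal Mz\rangle_Y=\tfrac12\|z\|_Y^2+\theta\int m_z\cdot\mathcal K\rho_z\dd x .
\]

\begin{lemma}\label{lem:energy}
There is $\theta\in(0,\frac14]$, fixed from now on, such that every solution of \eqref{eq:lin} satisfies
\begin{equation}\label{eq:energy}
\ddt\mathcal E(z)+c[z]^2\le\langle g,\mathcal Mz\rangle,\qquad \|z\|_E\le C(\|z_0\|_Y+\|g\|_{E'}).
\end{equation}
Moreover, $e^{tL}z_0\to0$ in $Y$ as $t\to\infty$.
\end{lemma}

\begin{proof}
After truncation to $|\xi|\le R$, the solution lies in $H^1(0,T;V_v')\cap L^2V_v$. This justifies the following computation, at the end of which we let $R\to\infty$. First,
\[
\tfrac12\ddt\|z\|_Y^2+\|\nabla_vQz\|_Y^2+\int\nu|\hat m_z|^2\dd\xi=\langle g,z\rangle .
\]
With $\Theta_z=\int v\otimes v\,Qz\,\mu\dd v$, the moments satisfy
\begin{equation}\label{eq:moments}
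\partial_t\rho_z+\nabla\cdot m_z=\rho_g,\qquad
\partial_tm_z+\nabla\rho_z+\nabla\cdot\Theta_z=U*m_z-m_z+m_g .
\end{equation}
Apart from the terms containing $g$, the derivative of $\int m_z\cdot\mathcal K\rho_z\dd x$ is therefore at most
\[
-\tfrac12\|\Lambda\rho_z\|_2^2+C\|\Lambda\rho_z\|_2(\|Qz\|_Y+\|\Lambda m_z\|_2)+\|\Lambda m_z\|_2^2 .
\]
For small $\theta$ this gives the first inequality. The second follows since $\mathcal E(z)\asymp\|z\|_Y^2$ and $\|\mathcal Mz\|_E\le C\|z\|_E$. Finally, $\|e^{tL}\Lambda z_0\|_Y\le[e^{tL}z_0]$. The left side is thus square integrable and nonincreasing, so it tends to zero. The last claim follows because $e^{tL}$ is a contraction and $\Lambda$ has dense range.
\end{proof}

At the frequency $\xi\neq0$, the operator $L$ acts as
\[
L_\xi\phi=-\nabla_v^*\nabla_v\phi-\ii\,\xi\cdot v\,\phi+(1-\nu(\xi))\,m_\phi\cdot v .
\]
We compare it with the acoustic operator $A_\xi=-\ii P(\xi\cdot v)P$. For $e=\xi/|\xi|$, the orthonormal functions $\phi_\pm=(1\pm e\cdot v)/\sqrt2$ satisfy $A_\xi\phi_\pm=\mp\ii|\xi|\phi_\pm$. Also $A_\xi(\hat\alpha_\perp\cdot v)=0$. If $\phi=P\phi$, then
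\begin{equation}\label{eq:defect}
(L_\xi-A_\xi)\phi=-\ii Q(\xi\cdot v\,\phi)-\nu(\xi)\,m_\phi\cdot v .
\end{equation}

\begin{lemma}\label{lem:fiber}
For $0<|\xi|\le2$, $t\ge0$ and $\phi=P\phi$,
\[
\|e^{tL_\xi}\phi\|_{H^1_\mu}\le Ce^{-c|\xi|^2t}\|\phi\|_{L^2_\mu},\qquad
\|e^{tL_\xi}\phi-e^{tA_\xi}\phi\|_{L^2_\mu}\le C|\xi|\sqrt t\,\|\phi\|_{L^2_\mu}.
\]
\end{lemma}

\begin{proof}
The proof of \eqref{eq:energy} applies to a single frequency, with $\Lambda$ replaced by its symbol. This gives exponential decay in $L^2_\mu$ at the rate $c|\xi|^2$. The operators $L_\xi+\nabla_v^*\nabla_v\colon H^1_\mu\to L^2_\mu$ are uniformly bounded. By Duhamel's formula with the Ornstein-Uhlenbeck semigroup, $e^{tL_\xi}$ is thus uniformly bounded on $H^1_\mu$ for $t\le1$, and from $L^2_\mu$ to $H^1_\mu$ for $t=1$. The first estimate follows. The difference in the second estimate vanishes at $t=0$ and has the source $(L_\xi-A_\xi)e^{tA_\xi}\phi$. By \eqref{eq:defect}, the $[\,\cdot\,]_*$ norm of this source is at most $C|\xi|\|\phi\|_{L^2_\mu}$, and \eqref{eq:energy} applies again.
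\end{proof}

Let $\Phi^tu=\int_0^te^{sL}Bu(t-s)\dd s$. The norm of $\Phi^T\colon L^2(0,T)\to Y$ is nondecreasing in $T$, and $B$ is called \emph{infinite-time admissible} if it stays bounded.

\begin{theorem}\label{thm:lin}
Let $d\ge1$ and $1\le T<\infty$. Then $c\gamma_T\le\|\Phi^T\|\le C\kappa_T$. In particular, $B$ is infinite-time admissible if and only if $\gamma_\infty(\alpha)<\infty$. Moreover, let $y(t)=\Phi^tu$, and let $y_\perp$ be the same function with $\alpha$ replaced by $\Pi\alpha_\perp$. Then
\begin{equation}\label{eq:split}
\|y-y_\perp\|_E+\|y_\perp\|_{L^\infty Y}+\|\Lambda^{1/2}y_\perp\|_{L^4V_v}\le C\kappa_T\|u\|_{L^2(0,T)} .
\end{equation}
\end{theorem}

\begin{proof}
We split $\alpha=(1-\Pi)\alpha+\Pi\alpha_\perp+\Pi\alpha_\parallel$. The first part is handled by Lemma \ref{lem:energy}, since $[(1-\Pi)B]_*\le\|\alpha\|_2$.

\emph{Step 1: shear waves.} The integral of $|\hat\alpha_\perp|^2$ over $\{|\xi|^2\le\min(h,1)\}$ is at most $\gamma_T^2(h+1/T)$ for all $h>0$. By the layer cake formula,
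\[
k(s):=\int_{|\xi|\le1}e^{-c|\xi|^2s}|\hat\alpha_\perp|^2\dd\xi\le C\gamma_T^2/s\qquad(0<s\le2T).
\]
Lemma \ref{lem:fiber} and the bound $|\xi|e^{-c|\xi|^2s}\le Cs^{-1/2}$ give
\begin{align*}
\|y_\perp(t)\|_Y^2&\le C\int_0^t\!\!\int_0^tk(s+s')|u(t-s)||u(t-s')|\dd s\dd s',\\
\|\Lambda^{1/2}y_\perp(t)\|_{V_v}&\le C\gamma_T\int_0^ts^{-3/4}|u(t-s)|\dd s .
\end{align*}
The kernel $(s+s')^{-1}$ is bounded on $L^2(0,\infty)$ by Hilbert's inequality. Convolution with $|s|^{-3/4}$ maps $L^2(\R)$ to $L^4(\R)$ by the Hardy-Littlewood-Sobolev inequality. This bounds the last two terms in \eqref{eq:split}.

\emph{Step 2: sound waves.} Let $y_\parallel$ be the response to $\Pi\alpha_\parallel$. Define $\zeta$ by
\[
\hat\zeta=-1_{\{|\xi|\le1\}}\frac{e\cdot\hat\alpha}{\sqrt2}(c_+\phi_+-c_-\phi_-),\qquad
\dot c_\pm=(\mp\ii|\xi|-|\xi|^2)c_\pm+u,\quad c_\pm(0)=0 .
\]
Then $y_\parallel-\zeta$ solves \eqref{eq:lin} with $\hat g=(L_\xi-A_\xi+|\xi|^2)\hat\zeta$, and $[g]_*\le C[\zeta]$ by \eqref{eq:defect}. Hence $\|y_\parallel\|_E\le C\|\zeta\|_E$.

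Fix $t_1\le T$ and extend $u$ by zero outside $(0,t_1)$. Put $\tilde c_\pm=e^{-t/T}c_\pm$, $\tilde u=e^{-t/T}u$ and
\[
\beta(s)=s^2+\frac1T,\qquad p_\omega(s)=\frac{\beta(s)}{\beta(s)^2+(s-\omega)^2}.
\]
Plancherel's theorem in time yields
\[
\tfrac12|\tilde c_\pm(t_1)|^2+\beta(|\xi|)\int_0^{t_1}|\tilde c_\pm|^2\dd t=\beta(|\xi|)\int_0^\infty|\tilde c_\pm|^2\dd t=\int_\R p_{\mp\omega}(|\xi|)\,|\hat{\tilde u}(\omega)|^2\dd\omega .
\]
To obtain $\|\zeta\|_E\le C\gamma_T\|u\|_{L^2}$, it is therefore enough to show that
\begin{equation}\label{eq:poisson}
\int_{|\xi|\le1}p_\omega(|\xi|)|\hat\alpha_\parallel|^2\dd\xi\le C\gamma_T^2\qquad(\omega\in\R).
\end{equation}
By monotonicity we may assume $\omega\in[0,1]$. Set $s_0=0$ and, as long as $s_i\le1$, set $h_i=\max(s_i^2,1/T)$ and $s_{i+1}=s_i+h_i$. The shell $s_i\le|\xi|\le s_{i+1}$ is admissible in \eqref{eq:gamma}. On $[s_i,s_{i+1}]$ we have $h_i\le\beta\le5h_i$, so $p_\omega$ varies there by a bounded factor. The left side of \eqref{eq:poisson} is thus at most $C\gamma_T^2\int_0^2p_\omega\dd s$. For $s\in[0,2]$ we have $\beta(s)\le2\beta(\omega)+2(s-\omega)^2$ and $\beta(\omega)\le\beta(s)+3|s-\omega|$. It follows that
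\[
p_\omega(s)\le2+\frac{C\beta(\omega)}{\beta(\omega)^2+(s-\omega)^2}.
\]
This proves \eqref{eq:poisson}, and with it \eqref{eq:split} and the upper bound.

\emph{Step 3: the lower bound.} Take $h,r$ as in \eqref{eq:gamma} and $\tau=\epsilon/h\le T$, with a small constant $\epsilon$. Complexification does not change $\|\Phi^\tau\|$, so we may use $u(\tau-s)=e^{\ii rs}$, for which $\|u\|^2_{L^2(0,\tau)}=\tau$. The operator $L_\xi$ commutes with the reflection $v\mapsto2(e\cdot v)e-v$. Hence the responses to $\hat\alpha_\parallel\cdot v$ and $\hat\alpha_\perp\cdot v$ are orthogonal.

On the shell $r\le|\xi|\le r+h$ we have $|\xi|\sqrt\tau\le2\sqrt\epsilon$. The component of $e^{\ii rs}e^{sA_\xi}(e\cdot v)$ along $\phi_+$ is $e^{\ii(r-|\xi|)s}/\sqrt2$, with a phase of size at most $\epsilon$. By Lemma \ref{lem:fiber},
\[
\|\widehat{\Phi^\tau u}(\xi)\|_{L^2_\mu}\ge\tau\Big(\frac{\cos\epsilon}{\sqrt2}-C\sqrt\epsilon\Big)|\hat\alpha_\parallel|\ge\frac\tau2|\hat\alpha_\parallel| .
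\]
So $\|\Phi^T\|^2$ is at least $\frac{\epsilon}{4h}$ times the shell integral in \eqref{eq:gamma}. The same argument with $u=1$ gives this bound for the ball integral.
\end{proof}

\section{The nonlinear equation}\label{sec:nonlin}

We call a solution of \eqref{eq:y} \emph{nondegenerate} if $\sup_{t,x}|U*\rho_y|<1$. This holds if $\|y\|_{L^\infty Y}$ is small, but large states can be nondegenerate as well. The following finite horizon facts are proved in the appendix.

\begin{lemma}\label{lem:local}
Let $d\ge1$, $T<\infty$ and $u\in L^2(0,T)$.
\begin{itemize}
\item[(a)] A nondegenerate solution of \eqref{eq:y} is the only solution in $\mathcal X_T$.
\item[(b)] If $\|U*\rho_{y_0}\|_\infty<1$, a nondegenerate solution exists for a short time. It can be continued as long as $\|y\|_Y$ stays bounded and $\|U*\rho_y\|_\infty$ stays below a constant less than one.
\item[(c)] Let $\tilde y\in\mathcal X_T$ satisfy $|U*\rho_{\tilde y}|\le\vartheta<1$ and solve \eqref{eq:y} up to a residual $g\in L^2V_v'$. If $g$ is small enough, there is a nondegenerate solution on $[0,T]$ with $y(0)=\tilde y(0)$ and $\|y-\tilde y\|_{L^\infty Y}\le C'\|g\|_{L^2V_v'}$. The threshold and $C'$ depend only on $d,U,T,\vartheta$ and on bounds for $\|\tilde y\|_{\mathcal X_T}$ and $\|\alpha\|_\infty\|u\|_{L^2}$.
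\end{itemize}
\end{lemma}

In the rest of this section $d\ge2$. Theorem \ref{thm:lin} does not bound $\|y_\perp\|_E$, so we need a weaker norm. Let $\mathcal L^4=L^4((0,T)\times\R^d;H^1_\mu)$ and
\[
\tn y=\inf_{y=y_1+y_2}\big(\|y_1\|_{L^\infty Y}+\|y_2\|_{L^\infty Y}+\|y_1\|_{L^2V_v}+\|y_2\|_{\mathcal L^4}\big).
\]
Since $\dot H^{d/4}\subset L^4$ and $d/4\ge1/2$, we have $\|\Pi z\|_{\mathcal L^4}\le C\|\Lambda^{1/2}z\|_{L^4V_v}$. Moreover $\|\Lambda^{1/2}Pz\|_{V_v}^2\le C\|z\|_Y[z]$ and $\|z-\Pi Pz\|_{V_v}\le C[z]$. Taking $z_2=\Pi Pz$ and using \eqref{eq:split}, we find
\begin{equation}\label{eq:embed}
\tn z\le C\|z\|_E,\qquad \tn{\Phi^\cdot u}\le C\kappa_T\|u\|_{L^2(0,T)} .
\end{equation}

\begin{lemma}\label{lem:bilinear}
Let $d\ge2$ and $\mathcal B(y,z)=\frac12\nabla_v^*(G(y,z)+G(z,y))$. For $y,z\in\mathcal X_T$,
\[
\|\mathcal B(y,z)\|_{E'}\le C\tn y\,\tn z,\qquad \|uNy\|_{E'}\le C\|\alpha\|_\cap\|u\|_{L^2}\tn y .
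\]
\end{lemma}

\begin{proof}
Let $\mathcal I(y,z)^2=\iint U(x-x')\|y(x')\|_{L^2_\mu}^2\|z(x)\|_{H^1_\mu}^2\dd x\dd x'$. Jensen's inequality gives $\|G(y,z)\|_Y\le C\mathcal I(y,z)$. The velocity mean of $G(y,z)+G(z,y)$ is the sum of $(U*m_y)\rho_z-(U*\rho_z)m_y$ and the same term with $y$ and $z$ exchanged. Since $U$ is even,
\[
\int\big((U*m_y)\rho_z-(U*\rho_z)m_y\big)\cdot n\dd x=\iint U(x-x')\rho_z(x)\,m_y(x')\cdot(n(x)-n(x'))\dd x\dd x' .
\]
By \eqref{eq:div} and \eqref{eq:nu}, it follows that $[\mathcal B(y,z)]_*\le C(\mathcal I(y,z)+\mathcal I(z,y))$. Young's inequality, with $U$ in $L^\infty$, $L^2$ and $L^1$ respectively, gives
\begin{equation}\label{eq:I}
\|\mathcal I(y,z)\|_{L^2(0,T)}\le C\big(\|y\|_{L^\infty Y}\|z_1\|_{L^2V_v}+\|y_1\|_{L^4Y}\|z_2\|_{\mathcal L^4}+\|y_2\|_{\mathcal L^4}\|z_2\|_{\mathcal L^4}\big).
\end{equation}
As $L^2Y\cap L^\infty Y\subset L^4Y$, the first estimate follows.

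For the second, split a test function into $\psi_2=\Pi P\psi$ and $\psi_1=\psi-\psi_2$. The $L^2(0,T)$ norm of $\langle\alpha y,\nabla_v\psi\rangle_Y$ is at most
\[
\|\alpha\|_\infty\|y\|_{L^\infty Y}\|\psi_1\|_{L^2V_v}+\|\alpha\|_\infty\|y_1\|_{L^2Y}\|\psi_2\|_{L^\infty V_v}+\|\alpha\|_2\|y_2\|_{\mathcal L^4}\|\psi_2\|_{\mathcal L^4},
\]
and all three norms of $\psi_1,\psi_2$ are bounded by $C\|\psi\|_E$.
\end{proof}

\begin{proposition}\label{prop:fix}
Let $d\ge2$. There is $\sigma_0=\sigma_0(d,U)>0$ such that the following holds for all $1\le T<\infty$. If $\sigma:=\|y_0\|_Y+\kappa_T\|u\|_{L^2(0,T)}\le\sigma_0$, then \eqref{eq:y} has exactly one solution in $\mathcal X_T$, and
\[
\tn y\le C\sigma,\qquad \|y-e^{\cdot L}y_0-\Phi^\cdot u\|_E\le C\sigma^2 .
\]
\end{proposition}

\begin{proof}
For finite $T$, the space $\mathcal X_T$ is complete under $\|\cdot\|_E$. Given $z$ with $\|z\|_E\le\sigma$, put $y=e^{\cdot L}y_0+\Phi^\cdot u+z$. Then $\tn y\le C\sigma$ by \eqref{eq:energy} and \eqref{eq:embed}. Map $z$ to the solution of \eqref{eq:lin} with zero initial value and $g=\mathcal B(y,y)+uNy$. By Lemmas \ref{lem:energy} and \ref{lem:bilinear}, the image has norm at most $C\sigma^2$ and the Lipschitz constant is at most $C\sigma$. For small $\sigma_0$ there is a fixed point. The resulting solution is nondegenerate, hence unique.
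\end{proof}

\section{A minimum energy problem}\label{sec:energy}

The cost of leaving the equilibrium is measured by
\[
\mathcal V_T(\eta)=\inf\Big\{\int_0^Tu^2\dd t:\ \text{\eqref{eq:y} has a solution with } y_0=0\text{ and }\|y(T)\|_Y\ge\eta\Big\}.
\]

\begin{theorem}\label{thm:energy}
Let $d\ge2$ and $\alpha\ne0$. There are $\eta_0,c_1,C_1>0$, depending on $d,U,\alpha$, such that
\[
\frac{c_1\eta^2}{1+\gamma_T(\alpha)^2}\le\mathcal V_T(\eta)\le\frac{C_1\eta^2}{1+\gamma_T(\alpha)^2}\qquad\text{for all }1\le T<\infty,\ 0<\eta\le\eta_0 .
\]
\end{theorem}

\begin{theorem}\label{thm:equiv}
For $d\ge2$ the following are equivalent:
\begin{itemize}
\item[(i)] $\alpha$ is stable;
\item[(ii)] $B$ is infinite-time admissible;
\item[(iii)] $\gamma_\infty(\alpha)<\infty$.
\end{itemize}
If they hold and $\sigma=\|y_0\|_Y+\kappa_\infty\|u\|_{L^2(0,\infty)}\le\sigma_0$, then the solution is global and unique, $\sup_t\|y(t)\|_Y\le C\sigma$, and $y(t)\to0$ in $Y$ as $t\to\infty$.
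\end{theorem}

\begin{corollary}\label{cor:Lp}
Let $d\ge2$ and $1\le p\le2$. All profiles in $L^p\cap L^\infty$ are stable if and only if $p\le\frac{2d}{d+2}$. All curl-free profiles in $L^p\cap L^\infty$ are stable if and only if $p\le\frac{6d+2}{3d+5}$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
For fixed $\alpha\neq0$ we have $\kappa_T^2\asymp1+\gamma_T^2$. Let $\eta\le\sigma_0$ and let $u$ be feasible. Either $\kappa_T\|u\|_{L^2}>\sigma_0\ge\eta$, or Proposition \ref{prop:fix} gives $\eta\le C\kappa_T\|u\|_{L^2}$. This is the lower bound.

Next, $\|\Phi^T\|\ge\max(c\gamma_T,\|\Phi^1\|)\ge2c_\alpha\kappa_T$ for some $c_\alpha>0$. Given $\sigma\le\sigma_0$, choose $u$ with $\kappa_T\|u\|_{L^2}=\sigma$ and $\|\Phi^Tu\|_Y\ge c_\alpha\sigma$. Then $\|y(T)\|_Y\ge c_\alpha\sigma-C\sigma^2$. For small $\eta$, the choice $\sigma=2\eta/c_\alpha$ gives the upper bound.
\end{proof}

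\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Theorem \ref{thm:lin} shows that (ii) and (iii) are equivalent. If (iii) fails, then $\mathcal V_T(\eta_0)\to0$ as $T\to\infty$. The solutions constructed in the previous proof are unique, so (i) fails. If (iii) holds, Proposition \ref{prop:fix} applies for every $T$ and yields (i) and the stated bound.

It remains to prove convergence. By \eqref{eq:split} and Proposition \ref{prop:fix}, $\|y-y_\perp\|_E$ is bounded uniformly in $T$. Hence $y=y_1+y_2$ with all four norms in the definition of $\tn y$ finite on $(0,\infty)$. By \eqref{eq:I} and Lemma \ref{lem:bilinear}, the $E'$ norm of $\mathcal B(y,y)+uNy$ on $(t_0,T)$ tends to zero as $t_0\to\infty$, uniformly in $T$. So does $\|u\|_{L^2(t_0,\infty)}$. Thus $\sup_{t\ge t_0}\|y(t)-e^{(t-t_0)L}y(t_0)\|_Y\to0$, and the last assertion of Lemma \ref{lem:energy} completes the proof.
\end{proof}

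\begin{proof}[Proof of Corollary \ref{cor:Lp}]
Put $\varsigma=\frac1p-\frac12$. The two thresholds are $\varsigma=\frac1d$ and $\varsigma=\frac2{3d+1}$. Both sets in \eqref{eq:gamma} lie in the ball $|\xi|\le2\sqrt h$. By the H\"older and Hausdorff-Young inequalities, the integral of $|\hat\alpha|^2$ over this ball is at most $Ch^{d\varsigma}\|\alpha\|_p^2$. So $\varsigma\ge1/d$ is sufficient.

For curl-free fields only the shells matter. The Stein-Tomas theorem \cite[Chapter IX]{Ste93} states that $\|\hat\phi\|_{L^2(S^{d-1})}\le C\|\phi\|_{p_0}$ for $p_0=\frac{2d+2}{d+3}$. By scaling, the integral of $|\hat\alpha|^2$ over the sphere of radius $s$ is at most $Cs^{(d-1)/(d+1)}\|\alpha\|_{p_0}^2$. Hence
\[
\int_{r\le|\xi|\le r+h}|\hat\alpha|^2\dd\xi\le Ch^{\frac{3d+1}{2d+2}}\|\alpha\|_{p_0}^2 .
\]
Riesz-Thorin interpolation with Plancherel's theorem gives the bound $Ch\|\alpha\|_p^2$ for $\varsigma=\frac2{3d+1}$. Smaller exponents $p$ are covered by inclusion.

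For necessity, note that $\gamma_\infty$ is a supremum of continuous seminorms on $L^p\cap L^\infty$. If it is finite on this space, or on the closed subspace of curl-free fields, then it is bounded there by a multiple of the norm, by the uniform boundedness principle. We contradict this with families $\alpha_h$, $h\to0$.

In the first case, take $\alpha_h(x)=\phi(\sqrt h\,x)$, where $\phi\neq0$ is a divergence-free Schwartz field with spectrum in the unit ball. Then $\gamma_\infty(\alpha_h)/\|\alpha_h\|_{L^p\cap L^\infty}\gtrsim h^{(d\varsigma-1)/2}$. In the second case, take a real Schwartz function $\phi\ne0$ with spectrum in $|\xi|\le\frac14$, and put
\[
\alpha_h(x)=\nabla\big(\cos(\sqrt h\,x_1)\,\phi(hx_1,h^{3/4}x_2,\dots,h^{3/4}x_d)\big).
\]
Its spectrum lies in the shell with $r=\sqrt h-h/2$, and $\|\alpha_h\|_q\asymp h^{\frac12-\frac{3d+1}{4q}}$. The quotient is then $\gtrsim h^{(3d+1)\varsigma/4-1/2}$. In both cases it is unbounded if $\varsigma$ is below the threshold.
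\end{proof}

\section{The one-dimensional equation}\label{sec:1d}

For $d=1$ there are no shear waves, and $\gamma_\infty(\alpha)^2\le2\|\hat\alpha\|_\infty^2$. The nonlinearity, however, is no longer a perturbation on long time intervals.

\begin{theorem}\label{thm:L1}
Let $d=1$ and $\alpha\in L^1\cap L^\infty$. Then $\alpha$ is stable. More precisely, there are $\delta_\alpha,C_\alpha>0$ such that for $\sigma=\|y_0\|_Y+\|u\|_{L^2(0,\infty)}\le\delta_\alpha$ the solution is global and unique, and $\sup_t\|y(t)\|_Y\le C_\alpha\sigma$.
\end{theorem}

\begin{theorem}\label{thm:counter}
Let $d=1$. There are a profile $\alpha\in\bigcap_{1<p\le\infty}L^p$ with $\|\hat\alpha\|_\infty\le1$, times $T_n$, and controls $u^n\in C_c^\infty(0,T_n)$, such that \eqref{eq:y} with $y_0=0$ has a unique solution $y^n$ on $[0,T_n]$ and
\[
\|u^n\|_{L^2}+\|u^n\|_{L^\infty}\to0,\qquad \|y^n(T_n)\|_Y\to\infty .
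\]
In particular, $B$ is infinite-time admissible and $\alpha$ is not stable.
\end{theorem}

Both proofs rest on a comparison with the isothermal Euler equations. For a state $y$, put
\[
r=\Pi\rho_y,\qquad j=\Pi m_y,\qquad \fa(y)=\|(r,j)\|_4+\|y-\Pi Py\|_Y .
\]
By Bernstein's inequality, $\|(r,j)\|_\infty\le C\fa(y)$ and $\fa(y)\le C\|y\|_Y$. A long wave can have small amplitude $\fa(y)$ and large norm. If $\fa(y)$ is small, we set
\[
\varrho=1+r,\qquad w=\frac j\varrho,\qquad q=\varrho\,e^{wv-w^2/2}-\varrho-jv,\qquad z=y-q,\qquad \sg=z-r-jv .
\]
Thus $\mu\sg$ is the difference between $f$ and the Maxwellian with density $\varrho$ and velocity $w$. Let $\bar\ell,\bar w$ be smooth comparison fields with compact support in $x$, and put $\bar\varrho=e^{\bar\ell}$. Their Euler residuals are
\[
e_1=\partial_t\bar\ell+\bar w\partial_x\bar\ell+\partial_x\bar w,\qquad
e_2=\partial_t\bar w+\bar w\partial_x\bar w+\partial_x\bar\ell+u\alpha .
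\]
Finally, define
\begin{align*}
\mathcal H&=\int\Big(\varrho\log\frac\varrho{\bar\varrho}-\varrho+\bar\varrho+\frac\varrho2(w-\bar w)^2\Big)\dd x, &
\mathcal F&=\mathcal H+\mathcal E(z)-\tfrac12\|(r,j)\|_2^2,\\
\fd^2&=\|(\varrho-\bar\varrho,\,j-\bar\varrho\bar w)\|_2^2+\|\sg\|_Y^2, &
\bar\beta&=\|\partial_x(\bar\ell,\bar w)\|_2\,\|(\bar\ell,\bar w)\|_{H^1}.
\end{align*}

\begin{proposition}\label{prop:rel}
Let $d=1$. There is $\fa_0=\fa_0(U)>0$ with the following property. On a time interval where a solution satisfies $\fa(y)\le\fa_0$ and where $|\bar\ell|,|\bar w|\le\fa_0$, we have $|U*\rho_y|\le\frac12$, $\|z\|_Y\asymp\|y\|_Y$, and:
\begin{itemize}
\item[(a)] With $F=-u\alpha(1+\rho_y)$ and some $S$ satisfying $\|S\|_2\le C([z]+|u|\|\alpha\|_\cap)$,
\[
\partial_t\varrho+\partial_xj=0,\qquad \partial_tj+\partial_x(\varrho w^2+\varrho)=\partial_xS+F .
\]
\item[(b)] The functional $\mathcal F$ obeys
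\[
\ddt\mathcal F+c[z]^2\le C\big(\|\partial_x\bar w\|_\infty\fd^2+\|\partial_x\bar w\|_2^2+u^2\|\alpha\|_\cap^2\big)+\int\big((\bar\varrho-\varrho)e_1-\varrho(w-\bar w)e_2\big)\dd x .
\]
\item[(c)] $c\fd^2-C\bar\beta\le\mathcal F\le C(\fd^2+\bar\beta)$ and $\fa(y)\le C(\fd+\|(\bar\ell,\bar w)\|_4)$.
\end{itemize}
\end{proposition}

This proposition is proved in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:L1}]
In this proof constants may depend on $\alpha$. We work on an interval where $\fa(y)\le\fa_0$ and take $\bar\ell=\bar w=0$. Then $\mathcal F\asymp\|y\|_Y^2$. With $\mathcal O^2=\int|\alpha|(r^2+j^2)\dd x$, part (b) gives
\begin{equation}\label{eq:F0}
\ddt\mathcal F+c[z]^2\le Cu^2-u\int\alpha j\dd x\le Cu^2+C|u|\mathcal O .
\end{equation}
From part (a) one computes
\[
\partial_t(rw)+\partial_x\big((\varrho-\tfrac12)w^2+r-\log\varrho\big)=\frac r\varrho(\partial_xS+F).
\]
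The flux is bounded below by $c(r^2+j^2)$. Multiply by the bounded Lipschitz function $\varphi(x)=\int_{-\infty}^x|\alpha|$ and integrate. We have $\|\partial_x(\varphi r/\varrho)\|_2\le C(\mathcal O+[z])$ and $\int|rF|\dd x\le C|u|\mathcal O$. Therefore
\begin{equation}\label{eq:mor}
\ddt\int\varphi\,rw\dd x\ge c\,\mathcal O^2-C([z]^2+u^2).
\end{equation}
For a small constant $\epsilon$, the functional $\mathcal F-\epsilon\int\varphi\,rw\dd x$ is comparable to $\|y\|_Y^2$. By \eqref{eq:F0} and \eqref{eq:mor}, its derivative is at most $Cu^2$. Hence $\|y(t)\|_Y\le C\sigma$. For small $\sigma$ this implies $\fa(y)\le\fa_0/2$, and Lemma \ref{lem:local} and a continuity argument finish the proof.
\end{proof}

The counterexample is first built for the Burgers equation. A \emph{scheme} consists of times $0<\tau_1<\dots<\tau_n<\tau_*$ and real functions $K_{kl}\in C_c^\infty(\R)$, $1\le k,l\le n$. For each sign and each $X_0\in\R$, let $W^\pm_{X_0}(\tau,X)$ solve
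\[
\partial_\tau W+W\partial_XW=0,\qquad W(0)=0,
\]
on $[0,\tau_*]$, except that $K_{kl}(\pm X)$ is added to it at time $\tau_k$ whenever $\tau_l\mp\tau_k=X_0$. Only finitely many of these functions are nonzero. The pair $(k,l)$ will describe the $k$th pulse of $u$ acting through the $l$th bump of $\alpha$, and $X_0$ labels the sound ray on which the resulting wave travels.

\begin{lemma}\label{lem:burgers}
For every $M\ge1$ there is an integer $n$ with the following property. For every $\delta>0$ there are a scheme with $n$ jump times and real $a_k,u_k\in C_c^\infty(\R)$, with $a_k$ even, such that
\begin{itemize}
\item[(i)] all $W^\pm_{X_0}$ are smooth between the jumps, and $\sum_{\pm,X_0}\int_0^{\tau_*}\|\partial_XW^\pm_{X_0}\|_\infty\dd\tau\le2n^2$;
\item[(ii)] $\sum_{k,l}\|K_{kl}-a_l*u_k\|_2\le\delta$;
\item[(iii)] $\sum_k|\hat a_k|\le1/M$ on $\R$, $\ \sum_k\|u_k\|_2^2\le1/M^2$, and $\|W_0^+(\tau_*)\|_2\ge M$.
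\end{itemize}
\end{lemma}

The proof, given in the appendix, contains the Doppler mechanism. We now transfer the result to the kinetic equation. It is essential that $n$ does not depend on $\delta$.

\begin{proposition}\label{prop:block}
Let $d=1$ and $M\ge1$. There are $\alpha\in C_c^\infty(\R)$, $T>0$ and $u\in C_c^\infty(0,T)$ with
\[
\|\hat\alpha\|_\infty+\|\alpha\|_{1+1/M}+\|\alpha\|_\cap+\|u\|_{L^2}+\|u\|_{L^\infty}\le1/M,
\]
such that the solution with $y_0=0$ exists on $[0,T]$ and satisfies $|U*\rho_y|\le\frac12$ and $\|y(T)\|_Y\ge M$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:burgers} with $4M$ in place of $M$ and with $\delta=\delta(n,U)$ to be fixed below. The symbols $O$ and $o$ refer to $\varepsilon\to0$ with these data fixed. Put $s=\varepsilon^2t$, $X=\varepsilon^2x$, $s_k=\tau_k/\varepsilon$, $T=\tau_*/\varepsilon^3$, and
\[
\alpha(x)=\varepsilon^2\sum_la_l(X-s_l),\qquad u(t)=-2\varepsilon\sum_ku_k(s_k-s).
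\]
For small $\varepsilon$ we have $\|\hat\alpha\|_\infty\le\frac1{4M}$ and $\|u\|_{L^2}\le\frac1{2M}$. Also $\|\alpha\|_p=O(\varepsilon^{2-2/p})$ and $\|u\|_{L^\infty}=O(\varepsilon)$. This gives the required smallness.

\emph{Step 1: comparison fields.} We take $\bar w=\varepsilon(Z_++Z_-)$ and $\bar\ell=\varepsilon(Z_+-Z_-)$, with $Z_\pm=Z_\pm(s,X)$. Then $e_2\pm e_1=2\varepsilon^3\mathcal R_\pm$, where
\[
\mathcal R_\pm=\partial_sZ_\pm\pm\partial_XZ_\pm+\varepsilon(Z_++Z_-)\partial_XZ_\pm-\sum_{k,l}u_k(s_k-s)\,a_l(X-s_l).
\]
The factor $\varepsilon$ makes the $L^2$ norms in $x$ and $X$ agree. Likewise, the norm of $\varepsilon^3\mathcal R_\pm$ in $L^1_tL^2_x$ equals that of $\mathcal R_\pm$ in $L^1_sL^2_X$.

Let all $u_k$ be supported in $[-R,R]$. Outside the windows $|s-s_k|\le R$, set
\begin{equation}\label{eq:ansatz}
Z_\pm(s,X)=\sum_{X_0}W^\pm_{X_0}(\varepsilon s,\,X\mp s-X_0/\varepsilon).
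\end{equation}
For small $\varepsilon$, the terms of each sum have disjoint supports, so $\mathcal R_\pm=\varepsilon Z_\mp\partial_XZ_\pm$. Waves of opposite directions overlap only for a set of $s$ of measure $O(1)$.

Inside the $k$th window, continue $Z_\pm$ from the left endpoint by the linear equation obtained from $\mathcal R_\pm=0$ by dropping the quadratic term. Then $\mathcal R_\pm=O(\varepsilon)$ in $L^2$. Integration along characteristics, using that $a_l$ is even, shows that by the right endpoint the source has added
\[
\sum_l(a_l*u_k)\big(\pm(X\mp s-(\tau_l\mp\tau_k)/\varepsilon)\big).
\]
By (ii), returning to \eqref{eq:ansatz} at this endpoint changes $Z_\pm$ by at most $\delta+O(\varepsilon)$ in $L^2$.

Altogether, $\bar\ell$ and $\bar w$ are smooth on each of $2n+1$ time intervals. They are $O(1)$ in $L^2$ and $o(1)$ in $L^4\cap L^\infty$, and $\bar\beta=O(\varepsilon^2)$. Using (i), we also have
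\[
\int_0^T\|\partial_x\bar w\|_\infty\dd t\le2n^2+O(\varepsilon),\qquad
\int_0^T\big(\|(e_1,e_2)\|_2+\|\partial_x\bar w\|_2^2+u^2\|\alpha\|_\cap^2\big)\dd t=O(\varepsilon).
\]

\emph{Step 2: stability.} Suppose that $\fa(y)\le\fa_0$ up to some time. The integral in Proposition \ref{prop:rel}(b) is at most $C\|(e_1,e_2)\|_2(1+\fd^2)$. By (b), (c) and Gronwall's inequality, on each of the $2n+1$ intervals $\fd$ is at most $Ce^{Cn^2}$ times its initial value, plus $o(1)$. At a junction, $\fd$ increases by at most $C\delta+o(1)$. Since $\fd(0)=0$, we obtain
\[
\fd+\fa(y)\le C(n,U)\,\delta+o(1).
\]
Fix $\delta$ and then $\varepsilon$ so that the right side is at most $\min(\fa_0,1)/2$. By continuity and Lemma \ref{lem:local}, the solution exists on $[0,T]$ and obeys this bound.

At time $T$, the wave $W_0^+$ is located at $X=\tau_*/\varepsilon+O(1)$. It is disjoint from all other waves, because $\tau_k+\tau_l-\tau_*<\tau_*$. Hence
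\[
\|y(T)\|_Y\ge\|j(T)\|_2\ge\|\bar\varrho\bar w(T)\|_2-\fd(T)\ge4M-\tfrac12-o(1)\ge M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
We construct profiles $\alpha^n\in C_c^\infty$ inductively, starting from $\alpha^0=0$. Let $\alpha',T_n,u^n,y'$ be given by Proposition \ref{prop:block} with a large $M_n\ge2^n+3$. By Theorem \ref{thm:L1}, if $M_n$ is large enough, the solution $y''$ for the profile $\alpha^{n-1}$ and the control $u^n$ satisfies $\|y''\|_{L^\infty Y}\le1$ and $|U*\rho_{y''}|\le\frac14$.

Let the subscript $R$ denote translation by $R$ in $x$, and put $\alpha^n=\alpha^{n-1}+\alpha'_R$. The function $y''+y'_R$ solves \eqref{eq:y} for this profile up to the residual
\[
-\partial_v^*\big(G(y'',y'_R)+G(y'_R,y'')-u^n\alpha^{n-1}y'_R-u^n\alpha'_Ry''\big).
\]
At almost every time, each term in the bracket is the product of a continuous function vanishing at infinity and an element of $Y$, one of which is translated. By dominated convergence, the residual tends to zero in $L^2(0,T_n;V_v')$ as $R\to\infty$. For large $R$, Lemma \ref{lem:local}(c) therefore gives a nondegenerate solution with $\|y(T_n)\|_Y>n$. By the same lemma, there is $\delta_n>0$ such that this remains true for every profile with $\|\alpha-\alpha^n\|_\cap\le\delta_n$.

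We also require $1/M_n\le2^{-n}\delta_i$ for all $i<n$. Then $\alpha^n$ converges in every $L^p$, $1<p\le\infty$. The limit satisfies $\|\hat\alpha\|_\infty\le1$ and $\|\alpha-\alpha^n\|_\cap\le\delta_n$ for all $n$. Admissibility follows from Theorem \ref{thm:lin}.
\end{proof}

\section{Conclusion}

Under Assumption \ref{ass} and for $d\ge2$, infinite-time admissibility of $B$ decides whether controls of small energy can displace the Maxwellian, and $\gamma_T$ determines the cost of a small displacement up to constants. For $d=1$, admissibility is not sufficient, and $p=1$ is the only exponent for which all profiles in $L^p\cap L^\infty$ are stable.

We have not characterized the stable profiles for $d=1$. Nor do our results cover controls of finite but large energy. Kernels without a second moment damp long waves at a different rate, and \eqref{eq:gamma} would have to be modified for them.

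\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $y$ be a solution with $|U*\rho_y|\le\vartheta'<1$, and let $\tilde y\in\mathcal X_T$ solve \eqref{eq:y} up to a residual $g$. The difference $\zeta=y-\tilde y$ satisfies
\[
\dot\zeta=L\zeta+\nabla_v^*\big(G(y,\zeta)+G(\zeta,\tilde y)-u\alpha\zeta\big)-g .
\]
Since $U\in L^2$,
\begin{equation}\label{eq:Gdiff}
\|G(y,\zeta)+G(\zeta,\tilde y)-u\alpha\zeta\|_Y\le\|U*\rho_y\|_\infty\|\nabla_v\zeta\|_Y+C\big(\|y\|_Y+\|\tilde y\|_{V_v}+|u|\|\alpha\|_\infty\big)\|\zeta\|_Y .
\end{equation}
The energy identity gives
\[
\ddt\|\zeta\|_Y^2+(1-\vartheta')\|\nabla_v\zeta\|_Y^2\le C_{\vartheta'}\big(1+\|y\|_Y^2+\|\tilde y\|_{V_v}^2+u^2\|\alpha\|_\infty^2\big)\|\zeta\|_Y^2+C_{\vartheta'}\|g\|_{V_v'}^2 .
\]
With $g=0$, Gronwall's inequality proves (a).

For (b), equip $\mathcal X_\tau$ with the norm $\max(\|y\|_{L^\infty Y},\|\nabla_vy\|_{L^2Y})$. By the energy identity, the solution of \eqref{eq:lin} with $z_0=0$ and source $\nabla_v^*G$ has norm at most $e^\tau\|G\|_{L^2Y}$. Consider the Duhamel map of \eqref{eq:y} on the ball of radius $\epsilon$ around $e^{\cdot L}y_0$. By \eqref{eq:Gdiff}, its Lipschitz constant is at most $\|U*\rho_{y_0}\|_\infty+o(1)$ as $\epsilon,\tau\to0$. It moves the center by $o(1)$ as $\tau\to0$. So it is a contraction of this ball for small $\epsilon$ and then small $\tau$, and the fixed point is nondegenerate.

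Suppose the bounds in (b) hold on $[0,T_*)$. The differential inequality with $\tilde y=0$ and $g=-Bu$ shows that $y\in L^2(0,T_*;V_v)$. Then $y$ solves \eqref{eq:lin} with a source in $L^2(0,T_*;V_v')$. It therefore extends continuously to $T_*$ and can be restarted there.

For (c), use the differential inequality with $\vartheta'=(1+\vartheta)/2$, as long as $\|\zeta\|_Y\le(1-\vartheta)/(2\|U\|_2)$. For small $g$, Gronwall's inequality shows that this bound is never reached, and (b) continues the solution up to $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rel}]
Write $\rho=\rho_y$, $m=m_y$, $\fa=\fa(y)$, $\mathsf b=|u|\|\alpha\|_\cap$ and $\mathsf e=e^{wv-w^2/2}$. For small $\fa_0$ we have $|r|\le\frac14$. As $U$ is bounded,
\begin{equation}\label{eq:small}
U*(\rho^2+m^2)\le C\fa^2,\qquad |U*\rho|+|U*m|\le C\fa\le\tfrac12 .
\end{equation}
Near the origin, $q$ is a smooth $H^1_\mu$-valued function of $(r,j)$, with
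\begin{equation}\label{eq:q}
Pq=0,\qquad \int v^2q\,\mu\dd v=\varrho w^2,\qquad \|q\|_{H^1_\mu}\le Cj^2,\qquad\|\nabla_{(r,j)}q\|_{H^1_\mu}\le C|j| .
\end{equation}
Thus $\|q\|_Y\le C\fa\|j\|_2$, which gives $\|z\|_Y\asymp\|y\|_Y$. Since $\Pi P\sg=0$, we also have
\[
\|z\|_Y^2=\|(r,j)\|_2^2+\|\sg\|_Y^2,\qquad [z]\asymp\|\sg\|_{V_v}+\|\partial_x(r,j)\|_2 .
\]
By \eqref{eq:moments}, $r$ and $j$ are $H^1$ in time with values in every Sobolev space $H^k(\R)$. This justifies the chain rules below.

\emph{Step 1: the equation for $z$.} From \eqref{eq:y} and \eqref{eq:q},
\begin{equation}\label{eq:z}
\dot z=Lz+v\big(F-\partial_x(\varrho w^2)\big)+\mathcal R,\qquad
\mathcal R=\partial_v^*\tilde G-Q(v\partial_xq)-\partial_tq-u\alpha\,\partial_v^*(y-\rho),
\end{equation}
where $\tilde G=G(y,y)-\partial_vq$. Inserting $y=\varrho\mathsf e-1+\sg$ and $\partial_vq=j(\varrho\mathsf e-1)-rj\mathsf e$, we get
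\[
\tilde G=(U*m-j)(\varrho\mathsf e-1)-(U*\rho-r)j\mathsf e+(U*m)\sg-(U*\rho)\partial_v\sg .
\]
The differences $U*m-j$ and $U*\rho-r$ are bounded in $L^2$ by $C[z]$. Hence $\|\tilde G\|_Y\le C\fa[z]$.

The velocity mean of $\tilde G$ is $\overline G=(U*m)\rho-(U*\rho)m$. With primes denoting evaluation at $x'$,
\begin{gather*}
\int\overline G\,n\dd x=\frac12\iint U(x-x')(m'\rho-\rho'm)(n-n')\dd x\dd x',\\
m'\rho-\rho'm=j'(r-r')-r'(j-j')+m_\sg'\rho+j'\rho_\sg-\rho_\sg'm-r'm_\sg .
\end{gather*}
By \eqref{eq:nu} and \eqref{eq:small}, each of the six terms has norm at most $C\fa[z]$ in $L^2(U(x-x')\dd x\dd x')$. So $\|\Lambda^{-1}\overline G\|_2\le C\fa[z]$, and \eqref{eq:div} yields $[\partial_v^*\tilde G]_*\le C\fa[z]$.

\emph{Step 2: proof of (a).} Apply $\Pi$ to the moment equations of \eqref{eq:z}. This gives (a) with
\[
S=-\Pi\Theta_z+(1-\Pi)(\varrho w^2)+\partial_x^{-1}\big(U*j-j+\Pi\overline G-(1-\Pi)F\big).
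\]
The bound on $S$ follows from Step 1, from $\|F\|_2\le C\mathsf b$, and from $\|\partial_x(\varrho w^2)\|_2\le C\fa[z]$.

Applying $\Pi$ to (a) shows that $\|\partial_t(r,j)\|_2\le C([z]+\mathsf b)$. The last three terms of $\mathcal R$ are annihilated by $P$, and $\|\alpha(y-\rho)\|_Y\le C\fa\|\alpha\|_\cap$. With \eqref{eq:q} we conclude that $[\mathcal R]_*\le C\fa([z]+\mathsf b)$.

\emph{Step 3: proof of (b).} We have $[\mathcal Mz]\le C[z]$ and $\|m_{\mathcal Mz}-j\|_2\le C[z]$. Lemma \ref{lem:energy} applied to \eqref{eq:z} gives
\[
\ddt\mathcal E(z)+c[z]^2\le\int j\big(F-\partial_x(\varrho w^2)\big)\dd x+C(\fa[z]^2+\mathsf b[z]).
\]
By (a), the integral equals $\frac12\ddt\|(r,j)\|_2^2+\int S\partial_xj\dd x$. Since $\|\partial_x(j-w)\|_2\le C\fa[z]$,
\begin{equation}\label{eq:micro}
\ddt(\mathcal F-\mathcal H)+c[z]^2\le\int S\partial_xw\dd x+C(\fa[z]^2+\mathsf b[z]).
\end{equation}
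Again by (a), and by the definition of $e_1$ and $e_2$,
\begin{align*}
\ddt\int\Big(\varrho\log\frac\varrho{\bar\varrho}-\varrho+\bar\varrho\Big)&=\int(w-\bar w)(\partial_x\varrho-\varrho\partial_x\bar\ell)+\int(\bar\varrho-\varrho)e_1,\\
\ddt\int\frac\varrho2(w-\bar w)^2&=\int(w-\bar w)\big(\varrho\partial_x\bar\ell-\partial_x\varrho+\partial_xS-u\alpha\rho_\sg-\varrho e_2-\varrho(w-\bar w)\partial_x\bar w\big).
\end{align*}
Add these identities to \eqref{eq:micro}. The pressure terms cancel, and so does $\int S\partial_xw$. Furthermore,
\[
\Big|\int S\partial_x\bar w\Big|\le C([z]+\mathsf b)\|\partial_x\bar w\|_2,\qquad
\Big|\int(w-\bar w)u\alpha\rho_\sg\Big|\le C\mathsf b[z].
\]
For small $\fa_0$, Young's inequality gives (b).

\emph{Step 4: proof of (c).} The integrand of $\mathcal H$ is the first order Taylor remainder of $\varrho\log\varrho+j^2/(2\varrho)$ at $(\bar\varrho,\bar j)$, where $\bar j=\bar\varrho\bar w$. The Hessian of this function is close to the identity. Hence $\frac14\fd^2\le\mathcal H+\frac12\|\sg\|_Y^2\le\fd^2$.

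The remaining part of $\mathcal F$ is $\theta\int m\mathcal K\rho$. Put $\bar r=\bar\varrho-1$. Since $\|\mathcal K\|\le\frac12$ and $\theta\le\frac14$, we have $\theta|\int(m-\bar j)\mathcal K(\rho-\bar r)|\le\fd^2/8$. In the other three terms of the expansion, $\mathcal K$ can be made to act on $\bar r$ or $\bar j$. They are therefore bounded by $C\|\partial_x(\bar r,\bar j)\|_2(\fd+\|\bar j\|_2)$. This proves the first claim.

Finally, $(r,j)=\Pi(r-\bar r,j-\bar j)+\Pi(\bar r,\bar j)$, and $\Pi$ is bounded from $L^2(\R)$ to $L^4(\R)$ and on $L^4(\R)$. Together with $\|y-\Pi Py\|_Y\le\|\sg\|_Y+C\|j\|_4^2$, this gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:burgers}]
Fix an integer $I\ge2$. We prove the lemma with (iii) replaced by
\begin{equation}\label{eq:iii}
\sum_k|\hat a_k|\le C,\qquad\sum_k\|u_k\|_2^2\le C,\qquad\|W_0^+(\tau_*)\|_2^2\ge I/2,
\end{equation}
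where $C$ is an absolute constant. This suffices. Indeed, multiply all times by $I^{1/3}$, all $K_{kl}$ and $W^\pm_{X_0}$ by $I^{-1/3}$, and all $a_k,u_k$ by $I^{-1/6}$. Then (i) and (ii) are preserved, and (iii) holds for large $I$.

We use one fact from the method of characteristics. Suppose a Burgers solution starts from zero, and the Lipschitz constants of its jumps add up to at most $\ell$. Then it is smooth between jumps and has slope at most $2\ell$ for a time $1/(4\ell)$ after its first jump. Fourier multipliers are written as functions of $\mathrm D=-\ii\partial_X$.

\emph{Step 1: parameters.} Choose $b\ge1$ so large that $\tilde\chi=1_{[-b/2,b/2]}(\mathrm D)1_{[-1,1]}$ is within $1/I$ of $1_{[-1,1]}$ in $L^2$. Take an even $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$. For $1\le i\le I$ put
\[
\omega_i(\xi)=\frac1I+\sum_{\pm}\sum_{h\in\mathbb Z}\psi\Big(\frac\xi b\pm(I-i)-hI\Big).
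\]
These functions are smooth, even and $Ib$-periodic, and $\sum_i\omega_i\le5$. Moreover $\omega_i\ge1$ on
\[
\Gamma_i=\{\pm(I-i)b\}+[-b/2,b/2]+Ib\,\mathbb Z .
\]
Let $C_I\ge1$ bound the $\ell^1$ norms of the Fourier coefficients of all quotients $\omega_{i'}/\omega_i$. Choose an integer $J$ so large that $\sigma=\sqrt{I/J}$ satisfies
\begin{equation}\label{eq:sigma}
72\,I^2C_I\,\sigma b\le1 .
\end{equation}
Set $n=1+IJ$. This number does not depend on $\delta$.

Fix $V_0\in C_c^\infty(-3,3)$, independent of $I$, with $V_0(X)=X$ on $[-2,2]$. Take $\chi_1,\dots,\chi_J\in C_c^\infty(-1-I^{-2},1+I^{-2})$ with values in $[0,1]$, equal to one on $[-1,1]$, and with $\chi_p=1$ on the support of $\chi_{p+1}$. Frequencies $\lambda_1,\dots,\lambda_J\in Ib\,\mathbb N$ with $\lambda_{p+1}>2I\lambda_p$ will be chosen successively large. Define
\[
V_{p,i}=V_{p-1}+\frac iI\,\sigma\chi_p\cos\big(\lambda_pX+(I-i)bV_{p-1}\big)\quad(0\le i\le I),\qquad V_p=V_{p,I}.
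\]
Thus $V_p=V_{p-1}+\sigma\chi_p\cos\lambda_pX$. For large $\lambda_p$ we have $\|V_p\|_2^2\ge\|V_{p-1}\|_2^2+\sigma^2/2$, so that $\|V_J\|_2^2\ge I/2$.

\emph{Step 2: the main wave.} We construct $W=W_0^+$ in stages. Stage $0$ is the single jump $V_0$ at $\tau_1=1$. Stage $p\ge1$ has $I$ steps. In step $i$, we let $V_{p,i-1}$ evolve for the time $b/\lambda_p$ into a function $\tilde W$, and then add the jump $K=V_{p,i}-\tilde W$. After the last jump we wait for the time $b/\lambda_J$, which defines $\tau_*$. Smooth solutions conserve the $L^2$ norm, so the last inequality in \eqref{eq:iii} will hold.

Consider one step. Write $V=V_{p-1}$ and $\lambda=\lambda_p$, and let $\lambda\to\infty$ with the earlier frequencies fixed. For large $\lambda$, all $V_{p,i}$ have slope at most $2\sigma\lambda$. By \eqref{eq:sigma}, the solution stays smooth, with support in $[-3,3]$, and
\begin{equation}\label{eq:slope}
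\|\partial_XW\|_\infty\le4\sigma\lambda,\qquad\|K'\|_\infty\le6\sigma\lambda .
\end{equation}
The identity $\tilde W(X)=V_{p,i-1}(X-\frac b\lambda\tilde W(X))$ gives, uniformly in $X$,
\[
\tilde W=V+\frac{i-1}I\,\sigma\chi_p\cos\big(\lambda X+(I-i)bV-b(\tilde W-V)\big)+o(1).
\]
In particular $|\tilde W-V|\le\sigma+o(1)$. For large $\lambda$ it follows that
\[
\Big|K-\frac\sigma I\chi_p\cos\big(\lambda X+(I-i)bV\big)\Big|\le2\sigma^2b\le\frac\sigma{I^2}.
\]
On the support of $\chi_p$ we have $V=X+\Sigma$, where $\Sigma=\sigma\sum_{1\le p'<p}\cos\lambda_{p'}X$ has period $2\pi/(Ib)$. Since $\|\chi_p-\tilde\chi\|_2\le C/I$, the jump $K$ is within $C\sigma/I^2$ in $L^2$ of
\[
\frac\sigma I\,\tilde\chi\,\operatorname{Re}\Big(e^{\ii(I-i)bX}\,e^{\ii\lambda X+\ii(I-i)b\Sigma}\Big).
\]
The last exponential has frequencies in $Ib\,\mathbb Z$, so this function has spectrum in $\Gamma_i$. We have $\omega_i\ge1$ there and $\omega_i\ge1/I$ everywhere. Hence
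\begin{equation}\label{eq:cost}
\|\omega_i(\mathrm D)^{-1}K\|_2\le C\sigma/I .
\end{equation}

Next, $K=V_{p,i}-V_{p,i-1}+\frac12\partial_X\int W^2\dd\tau$, with the integral taken over a time interval of length $b/\lambda$. By the Riemann-Lebesgue lemma, $\hat K\to0$ locally uniformly as $\lambda\to\infty$. Given $\delta'>0$, we can therefore choose the $\lambda_p$ and radii $0=R_{-1}<R_0<\dots<R_J$ alternately, so that for each jump $K$ of stage $p$ the $L^2$ norm of $\hat K$ outside $\Omega_p=\{R_{p-1}<|\xi|\le R_p\}$ is at most $\delta'$.

\emph{Step 3: factorization.} Denote the jumps in their order by $K_1,\dots,K_n$ and their times by $\tau_k$. If $k$ is step $i$ of stage $p$, put $\omega^k=\omega_i$ and $\Omega^k=\Omega_p$. Put $\omega^1=1$ and $\Omega^1=\Omega_0$. Let $a_k^0$ be the convolution kernel of the multiplier $\omega^k1_{\Omega^k}$, and let $u_k^0=(1_{\Omega^k}/\omega^k)(\mathrm D)K_k$. The multipliers $\omega^k1_{\Omega^k}$ add up to at most $5$. By \eqref{eq:cost},
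\[
\sum_k\|u_k^0\|_2^2\le\|V_0\|_2^2+CIJ\sigma^2/I^2\le C .
\]
If $k$ and $l$ belong to different stages, then $a_l^0*u_k^0=0$, and we set $K_{kl}=0$. If they belong to the same stage, $a_l^0*u_k^0$ is within $C_I\delta'$ of $(\omega^l/\omega^k)(\mathrm D)K_k$ in $L^2$. We then define $K_{kl}$ by replacing $\omega^l/\omega^k$ with a long symmetric partial sum of its Fourier series. Thus $K_{kl}$ is a finite real combination of translates of $K_k$, and
\begin{equation}\label{eq:stray}
K_{kk}=K_k,\qquad\|K_{kl}'\|_\infty\le C_I\|K_k'\|_\infty .
\end{equation}
Finally, take $u_k\in C_c^\infty$ close to $u_k^0$ in $L^2$. Put $a_k(X)=a_k^0(X)\psi_0(X/R)$, where $\psi_0\in C_c^\infty$ is even, $\psi_0(0)=1$ and $\hat\psi_0\ge0$. The multiplier of $a_k$ is that of $a_k^0$ averaged against a nonnegative approximate identity. These multipliers are nonnegative, still add up to at most $5$, and converge almost everywhere as $R\to\infty$. For small $\delta'$ and sufficiently accurate approximations, (ii) and \eqref{eq:iii} follow.

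\emph{Step 4: the other waves.} Let $k\ne l$ belong to stage $p\ge1$. Then $b/\lambda_p\le|\tau_l-\tau_k|\le Ib/\lambda_p$, and these ranges are disjoint for different $p$. For any $k,l$ in one stage, $(\tau_k+\tau_l)/2$ lies between the first and last jump times of that stage. Consequently, each $W^\pm_{X_0}$ other than $W_0^+$ receives nonzero jumps from a single stage $p$, and at most $I$ of them.

For $p\ge1$, their slopes add up to at most $\ell=6IC_I\sigma\lambda_p$, by \eqref{eq:slope} and \eqref{eq:stray}. The time remaining after the first of them is at most $3Ib/\lambda_p$, which is at most $1/(4\ell)$ by \eqref{eq:sigma}. Such a wave therefore stays smooth and contributes at most $\frac12$ to the sum in (i). The same holds for $p=0$ if $\lambda_1$ is large, since the remaining time is then at most $3Ib/\lambda_1$. There are at most $2n^2$ of these waves, and $W_0^+$ contributes at most $4\sigma bn\le n$. This proves (i).
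\end{proof}

\end{document}
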